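\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}\mathrm{ar}}
\newcommand{\Pro}{\mathrm{Pr}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\TCF}{\mathrm{TCF}}
\newcommand{\hTCF}{\widehat{\mathrm{TCF}}}

\title{A Short Proof of Asymptotic Normality for\\ Nearest-Neighbor Estimators of ROC Surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearest-neighbor imputation corrects an estimated ROC surface for verification bias without a parametric model. To Duc, Chiogna and Adimari stated that the resulting estimator is consistent and asymptotically normal whenever the disease and verification probabilities are differentiable and the inverse verification probability is integrable. We give a short, self-contained proof, under these assumptions, of consistency and of asymptotic normality after subtraction of an explicit bias. The original limit, with no bias subtracted, holds if and only if this bias is $o(n^{-1/2})$. That can fail for a Cauchy covariate, so the original statement is false as printed. We prove it under one further integrability condition, and we correct the asymptotic covariance matrix. The main tool is a counting argument that switches unverified subjects to verified ones.
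\end{abstract}

\section{Introduction}

A diagnostic test is judged by how well it recovers the true disease status. With three ordered disease classes and a continuous test $T$, two cut points $c_1<c_2$ define a classification rule. Its accuracy is described by the true class fractions
\[
\TCF_k=\Pro(T\in J_k\mid \text{class }k),\qquad J_1=(-\infty,c_1),\quad J_2=[c_1,c_2),\quad J_3=[c_2,\infty).
\]
As the cut points vary, the vector $\TCF=(\TCF_1,\TCF_2,\TCF_3)^\top$ traces the ROC surface. Often the true class is verified only for some subjects, selected on the basis of $T$ and a covariate $A$. An analysis of these subjects alone then suffers from verification bias.

\citet{toduc} remove this bias by imputing each missing status from the $K$ nearest verified subjects, with $K$ fixed. They take $A$ to be a continuous random variable. They assume that the disease probabilities $\rho_k(t,a)$ and the verification probability $\pi(t,a)$ are differentiable, and that $\E[1/\pi(T,A)]<\infty$. Their Theorem 3.1 states that the estimator is consistent. Their main result, Theorem 3.2, states that
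\begin{equation}\label{claim}
\sqrt n\,\bigl(\hTCF-\TCF\bigr)\stackrel{d}{\to}\mathcal N(0,\Xi)\qquad\text{for some matrix }\Xi .
\end{equation}
For the central steps of the proof they refer to \citet{cheng} and \citet{ning}.

Estimators of the same type are known in causal inference as matching estimators. \citet{ai} prove a central limit theorem with random centering and random normalization. \citet{chenhan} show that the normalization converges, by computing the limiting moments of higher-order Voronoi cells and proving a separate variance bound. They assume a compact convex support, continuous densities bounded away from zero, and a propensity score bounded away from zero and one. \citet{shi} obtain Gaussian approximations by the Malliavin--Stein method. The bias needs its own analysis, which \citet{vty} give for compact supports. \citet{sharpnack} studies consistency, and \citet{viel} rates of convergence on unbounded supports, under integrability conditions on a density ratio. For a related statistic built from two samples with a common density, \citet{dglw} prove asymptotic normality about the mean.

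In this paper, we give a direct proof that uses no regularity of the density or its support, and no lower bound on $\pi$. Let $M_1$ be the number of subjects whose status is imputed from subject 1. A counting argument shows that $\E[1/\pi]<\infty$ makes $M_1^2$ uniformly integrable. This one fact controls the fluctuation of the bias, the convergence of the variance and the Lindeberg condition, so no expansions or rates are needed. The outside results we use are Lebesgue's differentiation theorem, the Poisson limit of the binomial law, Lindeberg's theorem and the Efron--Stein inequality.

Statement \eqref{claim} cannot be proved under the original assumptions alone, because it is false in that generality. Under those assumptions we prove consistency, a normal limit after subtraction of a bias, and a necessary and sufficient condition for \eqref{claim}. We then prove \eqref{claim} itself under a strengthened form of $\E[1/\pi]<\infty$, which covers the simulation designs in Sections 5.1 and 5.2 of \citet{toduc}.

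Several ingredients are borrowed. The decomposition of the estimator and the conditioning on the design follow \citet{ai}. The cones are those of \citet{stone}, and the local Poisson argument is that of \citet{py}. The Efron--Stein inequality is applied to nearest-neighbor sums by \citet{dglw}. The packing bound for nearest-neighbor distances is classical \citep[Chapter 2]{bd}, and the first-order cancellation of the bias by symmetry appears in \citet{ai} and \citet{vty}. What we add is the switching argument of Lemma \ref{lem:ui}, which lets these ideas work together under integrability alone.

Section 2 recalls the estimators. Section 3 contains the asymptotic results and their proofs. Section 4 gives the counterexample, and Section 5 concludes.

\section{Nearest-neighbor estimators of ROC surfaces}

Let $(X_i,V_i,D_i)$, $i=1,\dots,n$, be independent copies of $(X,V,D)$. The continuous vector $X=(T,A)$ has a density $f$ on $\mathbb R^d$. A scalar covariate gives $d=2$, but the dimension plays no role before Theorem \ref{thm:bias}. The status $D$ equals the $k$-th unit vector $e_k\in\mathbb R^3$ for a subject in class $k$, and $\theta_k=\Pro(D=e_k)>0$. It is observed only when the verification indicator $V$ equals 1. The status is missing at random, that is, $V$ and $D$ are independent given $X$. Put
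\[
\pi(x)=\Pro(V=1\mid X=x),\qquad \rho(x)=\E(D\mid X=x),\qquad \Gamma(x)=\mathrm{diag}\,\rho(x)-\rho(x)\rho(x)^\top ,
\]
so that $D$ has mean $\rho(X)$ and covariance matrix $\Gamma(X)$ given $(X,V)$. Our standing assumption is weaker than that of \citet{toduc}:
\begin{equation}\label{H}
\rho\text{ is continuous}\qquad\text{and}\qquad \E[1/\pi(X)]<\infty .
\end{equation}

Distances between subjects are measured by applying a fixed norm $\|\cdot\|$ to their values of $X$. Ties have probability zero. Write $i\to j$, and call $j$ a \emph{donor} of $i$, if $V_i=0$, $V_j=1$, and fewer than $K$ verified subjects are strictly closer to $i$ than $j$ is. The imputed statuses and the KNN estimators are
\[
\hat D_i=V_iD_i+\frac1K\sum_{j:\,i\to j}D_j,\qquad
\hat\theta_k=\frac1n\sum_{i=1}^n e_k^\top\hat D_i,\qquad
\hTCF_k=\frac{1}{n\hat\theta_k}\sum_{i=1}^n\I(T_i\in J_k)\,e_k^\top\hat D_i .
\]
With probability tending to one, at least $K$ subjects are verified and, as we shall see, all $\hat\theta_k$ are positive. Conventions outside this event do not affect the limits.

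For $G:\mathbb R^d\to\mathbb R^3$, let $S_n(G)=\sum_i G(X_i)^\top\hat D_i$. With $g_k(t,a)=\I(t\in J_k)-\TCF_k$, we have
\begin{equation}\label{linear}
\hat\theta_k=\frac{S_n(e_k)}n,\qquad
\hat\theta_k\bigl(\hTCF_k-\TCF_k\bigr)=\frac{S_n(g_ke_k)}n,\qquad
\E[g_k(X)\rho_k(X)]=0 .
\end{equation}
It is therefore enough to study the sums $S_n(G)$. The bias caused by inexact matching is measured by the constants
\begin{equation}\label{bias}
b_{nk}=\frac1K\,\E\sum_{j:\,1\to j}g_k(X_1)\{\rho_k(X_j)-\rho_k(X_1)\},\qquad k=1,2,3 .
\end{equation}
Below, $C$ denotes a constant that does not depend on $n$, and $\E[Y;H]$ means $\E[Y\,\I(H)]$.

\section{Asymptotic results}

\subsection{The reuse of donors}

Let $M_j$ be the number of subjects $i$ with $i\to j$. Cover the unit sphere by finitely many open balls of radius $1/2$ centered on it, say $\gamma$ of them. To each ball attach the open cone of those $u\neq0$ for which $u/\|u\|$ lies in the ball. If $u$ and $v$ lie in the same cone and $\|v\|\le\|u\|$, then
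\begin{equation}\label{cone}
\|u-v\|\le\bigl(\|u\|-\|v\|\bigr)+\|v\|\,\Bigl\|\frac u{\|u\|}-\frac v{\|v\|}\Bigr\|<\|u\| .
\end{equation}

\begin{lemma}\label{lem:ui}
The variables $M_1^2$ are uniformly integrable as $n$ varies.
\end{lemma}

\begin{proof}
Fix an integer $p\ge1$ and put $m=K+p-1$. For distinct verified subjects, write $i\Rightarrow j$ if fewer than $m$ verified subjects other than $i$ are strictly closer to $i$ than $j$ is. This graph has out-degrees at most $m$. Its in-degrees are at most $\gamma m$. Indeed, among any $m+1$ verified subjects in one cone with apex $X_j$, the farthest from $j$ is strictly closer to the other $m$ than to $j$, by \eqref{cone}.

Fix distinct subjects $j,i_1,\dots,i_p$ and condition on $\mathbf X=(X_1,\dots,X_n)$. Let $H$ be the event that $V_j=1$ and that, for each $s$, fewer than $K$ verified subjects outside $\{i_1,\dots,i_p\}$ are strictly closer to $i_s$ than $j$ is. If $i_s\to j$ for all $s$, then $H$ occurs. If $H$ occurs and all the $i_s$ are verified, then $i_s\Rightarrow j$ for all $s$. Since $H$ does not involve $V_{i_1},\dots,V_{i_p}$,
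\[
\Pro(i_s\to j\text{ for all }s\mid\mathbf X)\le\Pro(H\mid\mathbf X)\le
\frac{\Pro(i_s\Rightarrow j\text{ for all }s\mid\mathbf X)}{\pi(X_{i_1})\cdots\pi(X_{i_p})} .
\]
For a Borel set $E$, let $N$ count the subjects $i$ with $i\to1$ and $X_i\in E$, and put $h(x)=\I(x\in E)/\pi(x)$. Sum the last inequality over $j$ and over the tuples with all $X_{i_s}\in E$. H\"older's inequality and the two degree bounds give
\begin{align*}
\E[N(N-1)\cdots(N-p+1)]&\le\frac1n\,\E\sum_j\Bigl(\sum_{i:\,i\Rightarrow j}h(X_i)\Bigr)^p\\
&\le\frac{(\gamma m)^{p-1}m}{n}\,\E\sum_iV_ih(X_i)^p
=\gamma^{p-1}m^p\,\E[\pi(X)^{1-p};X\in E].
\end{align*}
Now split $M_1=N'+N''$, using the sets $\{\pi\ge\delta\}$ and $\{\pi<\delta\}$. For each $\delta>0$, the cases $p\le3$ bound the third moment of $N'$ uniformly in $n$. The cases $p\le2$ bound the second moment of $N''$ by $C\,\E[1/\pi(X);\pi(X)<\delta]$, with $C$ free of $\delta$, and this tends to zero with $\delta$. Since $M_1^2\le2(N')^2+2(N'')^2$, the lemma follows.
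\end{proof}

Next we find the limit law of $M_1$. Let $R_1$ be the least $r$ such that each of the $\gamma$ cones with apex $X_1$ contains $K$ verified subjects within distance $r$ of $X_1$. Set $R_1=\infty$ if there is no such $r$. Then
\begin{equation}\label{local}
\|X_i-X_1\|\le R_1\qquad\text{whenever }1\to i\text{ or }i\to1 .
\end{equation}
The first case is immediate. In the second, a subject beyond distance $R_1$ would, by \eqref{cone}, be strictly closer to $K$ verified subjects of its cone than to subject 1.

For a Poisson process of unit intensity on $\mathbb R^d$, let $\Lambda$ be the volume of the set of points $u$ such that fewer than $K$ points of the process are closer to $u$ than the origin is. Integrating with respect to the volume $s$ of a ball of radius $\|u\|$ gives
\[
\E\Lambda=\int_0^\infty\sum_{l<K}e^{-s}\frac{s^l}{l!}\,\ud s=K .
\]
Define $R$ for this process, with apex at the origin, in the same way as $R_1$. As in \eqref{local}, $\Lambda\le CR^d$. The cones are open, so $R^d$ has an exponential tail. Hence
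\[
\alpha=\E(\Lambda^2)/K^2
\]
is a finite constant that depends only on $K$, $d$ and the norm. Take $\Lambda$ independent of $(X,V)$. Given $(X,V,\Lambda)$, let $M$ be Poisson with mean $V\Lambda w(X)$, where $w=(1-\pi)/\pi$.

\begin{lemma}\label{lem:local}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] $R_1\to0$ in probability.
\item[(ii)] The triples $(X_1,V_1,M_1)$ and $(X_2,V_2,M_2)$ converge jointly, in total variation, to two independent copies of $(X,V,M)$.
\item[(iii)] For almost every $x$ with $f(x)>0$, given $X_1=x$, the $K$ shortest vectors $n^{1/d}(X_j-x)$ with $j\ne1$ and $V_j=1$ converge in distribution to the $K$ points nearest the origin of a homogeneous Poisson process.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_1=\pi f$ and $f_0=(1-\pi)f$. Condition on $X_1=x$, $X_2=x'$, $V_1$ and $V_2$. Almost surely, $x$ and $x'$ are distinct Lebesgue points of $f_0$ and $f_1$ at which $f_1>0$. Thus, for $v=0,1$ and every $r>0$,
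\[
\int_{\|u\|\le2r}\bigl|f_v(x+n^{-1/d}u)-f_v(x)\bigr|\,\ud u\to0 ,
\]
and likewise at $x'$. The balls of radius $2rn^{-1/d}$ about $x$ and $x'$ are disjoint for large $n$. Magnify each by $n^{1/d}$ about its center. The number of subjects $i\ge3$ in their union is binomial with a convergent mean. Given that number, their magnified positions and verification indicators are i.i.d., with a density that converges in $L^1$ by the last display. So the verified and unverified subjects in the two balls converge, in total variation, to four independent Poisson processes with intensities $f_1(x)$, $f_0(x)$, $f_1(x')$ and $f_0(x')$.

The configuration in the first ball determines whether $n^{1/d}R_1\le r$. On that event it also determines the vectors in (iii) and, by \eqref{local}, the value of $M_1$. The same holds for subject 2. The limiting probability of these events tends to one as $r\to\infty$. Hence $n^{1/d}R_1$ is tight, and $(M_1,M_2)$ and the vectors in (iii) converge in total variation to their Poisson counterparts. The counterpart of $M_1$ is $V_1$ times the number of points of a process of intensity $f_0(x)$ in an independent region whose volume is distributed as $\Lambda/f_1(x)$. Since $f_0/f_1=w$, integration over the conditioning variables completes the proof.
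\end{proof}

\subsection{Asymptotic distribution}

Define
\begin{equation}\label{kappa}
\kappa=\Bigl(1+\frac1K\Bigr)(1-\pi)+\alpha\,\frac{(1-\pi)^2}{\pi},\qquad
B_n(G)=\frac1K\sum_{i\to j}G(X_i)^\top\{\rho(X_j)-\rho(X_i)\},
\end{equation}
where the sum runs over all pairs $(i,j)$ with $i\to j$. Note that $\E B_n(g_ke_k)=nb_{nk}$. Inside expectations, we often omit the argument $X$.

\begin{proposition}\label{prop}
Assume \eqref{H}. Let $G$ be bounded, measurable and continuous almost everywhere. Then $\E B_n(G)=o(n)$ and
\[
\frac{S_n(G)-n\E[G^\top\rho]-\E B_n(G)}{\sqrt n}\stackrel d\to
\mathcal N\Bigl(0,\ \V(G^\top D)+\E[\kappa\,G^\top\Gamma G]\Bigr).
\]
\end{proposition}

\begin{proof}
Put $U_j=V_jG(X_j)+K^{-1}\sum_{i:\,i\to j}G(X_i)$. When at least $K$ subjects are verified,
\begin{equation}\label{dec}
S_n(G)=\sum_iG(X_i)^\top\rho(X_i)+\sum_jU_j^\top\{D_j-\rho(X_j)\}+B_n(G).
\end{equation}
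Let $\omega$ be the maximum of $|\rho(X_i)-\rho(X_1)|+|G(X_i)-G(X_1)|$ over the subjects within distance $3R_1$ of $X_1$. It is bounded, and it tends to zero in probability by Lemma \ref{lem:local}(i). By Lemma \ref{lem:ui},
\begin{equation}\label{small}
\E[(1+M_1)^2\omega]\to0 .
\end{equation}

\emph{The last term of \eqref{dec}.} By \eqref{local}, $|\E B_n(G)|\le Cn\E\omega=o(n)$. The Efron--Stein inequality \citep[Theorem 3.1]{blm} states that a square-integrable function $F$ of independent observations satisfies $\V F\le\sum_i\E(F-F_i)^2$, for any square-integrable functions $F_i$ of the observations other than the $i$-th. Take $F=B_n(G)$, and let $F_i$ be the same sum computed without subject $i$.

Deleting subject 1 removes at most $K+M_1$ arrows. It creates at most one new arrow for each $i$ with $i\to1$, and no others. Such an $i$ has $K$ other verified subjects within distance $2R_1$, if $R_1<\infty$. So every arrow removed or created has both ends within $3R_1$ of $X_1$, and $|F-F_1|\le C(1+M_1)\omega$. By \eqref{small}, $\V B_n(G)=o(n)$. Thus $B_n(G)=\E B_n(G)+o_p(\sqrt n)$.

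\emph{The variance of the middle term.} Let $\mathcal F_n$ be generated by $(X_i,V_i)$, $i\le n$. Given $\mathcal F_n$, the summands of the middle term are independent and centered, with average variance
\[
s_n^2=\frac1n\sum_jU_j^\top\Gamma(X_j)U_j .
\]
Put $q=G^\top\Gamma G$, $\zeta_j=(V_j+M_j/K)^2q(X_j)$ and $\zeta=(V+M/K)^2q(X)$. By \eqref{local}, $U_1$ differs from $(V_1+M_1/K)G(X_1)$ by at most $M_1\omega$. Hence \eqref{small} gives $\E|s_n^2-n^{-1}\sum_j\zeta_j|\to0$.

For fixed $z>0$, the variables $\min(\zeta_j,z)$ are bounded and exchangeable. By Lemma \ref{lem:local}(ii), their mean tends to $\E\min(\zeta,z)$ and their pairwise covariance tends to zero. So their average tends to $\E\min(\zeta,z)$ in $L^2$. Lemma \ref{lem:ui} allows $z\to\infty$, and we get $s_n^2\to\E\zeta$ in $L^1$. Given $X$ and $V=1$, the first two moments of $M$ are $Kw$ and $Kw+\alpha K^2w^2$. Therefore
\[
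\E\zeta=\E\bigl[\pi q\,(1+2w+w/K+\alpha w^2)\bigr]=\E[(1+\kappa)q].
\]

\emph{The normal limit.} The $j$-th summand of the middle term is bounded by $C(1+M_j)$. Moreover $\max_jM_j=o_p(\sqrt n)$, because Lemma \ref{lem:ui} gives
\[
n\Pro(M_1^2>\varepsilon n)\le\varepsilon^{-1}\E[M_1^2;M_1^2>\varepsilon n]\to0 .
\]
Let $Z_n$ be the middle term divided by $\sqrt n$. Apply Lindeberg's theorem conditionally, along subsequences on which $s_n^2$ and $\max_jM_j/\sqrt n$ converge almost surely. It gives $\E(e^{\mathrm{i}tZ_n}\mid\mathcal F_n)\to e^{-t^2\E\zeta/2}$ in probability, and hence in $L^1$.

Let $Z_n'$ be the first term of \eqref{dec}, centered and divided by $\sqrt n$. It is $\mathcal F_n$-measurable and obeys the ordinary central limit theorem. Thus
\[
\E e^{\mathrm{i}t(Z_n'+Z_n)}=\E\bigl[e^{\mathrm{i}tZ_n'}\,\E(e^{\mathrm{i}tZ_n}\mid\mathcal F_n)\bigr]
\to\exp\bigl[-t^2\{\V(G^\top\rho)+\E\zeta\}/2\bigr].
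\]
Finally, $\V(G^\top\rho)+\E q=\V(G^\top D)$.
\end{proof}

\begin{theorem}\label{thm:cons}
Assume \eqref{H}. Then $\hat\theta_k\to\theta_k$ and $\hTCF_k\to\TCF_k$ in probability, for $k=1,2,3$.
\end{theorem}

\begin{proof}
Proposition \ref{prop} gives $S_n(G)/n\to\E[G^\top\rho]$ in probability. Take $G=e_k$ and $G=g_ke_k$, and use \eqref{linear}.
\end{proof}

\begin{theorem}\label{thm:clt}
Assume \eqref{H}. Then
\begin{equation}\label{clt}
\sqrt n\,\bigl(\hTCF_k-\TCF_k-b_{nk}/\hat\theta_k\bigr)_{k=1,2,3}\stackrel d\to\mathcal N(0,\Xi),
\end{equation}
where
\begin{equation}\label{Xi}
\Xi_{kl}=\I(k=l)\,\frac{\TCF_k(1-\TCF_k)}{\theta_k}+\frac{\E[\kappa\,g_kg_l\,\Gamma_{kl}]}{\theta_k\theta_l}.
\end{equation}
Statement \eqref{claim} holds if and only if $\sqrt n\,b_{nk}\to0$ for $k=1,2,3$, and its matrix is then \eqref{Xi}.
\end{theorem}

\begin{proof}
For $\lambda\in\mathbb R^3$, apply Proposition \ref{prop} to $G=\sum_k\lambda_kg_ke_k/\theta_k$. Here $\E[G^\top\rho]=0$ and $\E B_n(G)=n\sum_k\lambda_kb_{nk}/\theta_k$, and the limiting variance is $\lambda^\top\Xi\lambda$. Now \eqref{clt} follows from \eqref{linear}, the Cram\'er--Wold device and $\hat\theta_k\to\theta_k$.

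If all $\sqrt n\,b_{nk}$ tend to zero, \eqref{clt} gives \eqref{claim}. Conversely, under \eqref{claim}, the sequence $\sqrt n\,\hat\theta_k(\hTCF_k-\TCF_k)$ has a centered normal limit both before and after the constants $\sqrt n\,b_{nk}$ are subtracted. These constants are then bounded, and zero is their only possible limit point.
\end{proof}

It remains to give a condition on the model that makes the bias negligible. We now take $A$ scalar and $\rho$ differentiable, as in \citet{toduc}. Since $\rho$ is also bounded,
\[
L(x)=\max_k\,\sup_{y\ne x}\frac{|\rho_k(y)-\rho_k(x)|}{\min(\|y-x\|,1)}
\]
is finite for every $x$. Let $Q$ range over the unit squares of the integer lattice.

\begin{theorem}\label{thm:bias}
Let $d=2$. Assume that $\rho$ is differentiable, that $\E[1/\pi(X)]<\infty$, and that
\begin{equation}\label{cond}
\sum_Q\Bigl(\E\bigl[L(X)^2/\pi(X);\,X\in Q\bigr]\Bigr)^{1/2}<\infty .
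\end{equation}
Then $\sqrt n\,(\hTCF-\TCF)\stackrel d\to\mathcal N(0,\Xi)$, with $\Xi$ given by \eqref{Xi}.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:clt}, we must show for each $k$ that $\E Y_n\to0$, where
\[
Y_n=\frac{\sqrt n}K\sum_{j:\,1\to j}g_k(X_1)\{\rho_k(X_j)-\rho_k(X_1)\}.
\]
If $V_1=1$, then $Y_n=0$. Given $X_1=x$ and $V_1=0$, Lemma \ref{lem:local}(iii) and differentiability show that $Y_n$ converges in distribution to $g_k(x)\nabla\rho_k(x)^\top(\xi_1+\dots+\xi_K)/K$. Here $\xi_1,\dots,\xi_K$ are the Poisson points nearest the origin. Reflection in the origin shows that this law is symmetric. So $Y_n$ has a symmetric limit law, and it suffices to prove that $Y_n$ is uniformly integrable.

Let $r_i$ be the distance from subject $i$ to its $K$-th nearest verified subject other than itself, truncated at 1. Set $r_i=1$ if there is no such subject. Then $|Y_n|\le\sqrt n\,r_1L(X_1)$. No point lies in more than $K$ of the open balls of radius $r_i/2$ about the verified $X_i$. Otherwise, the center $X_i$ of the largest of these balls would have $K$ other verified subjects at distance less than $r_i$. Comparing areas gives $\sum_iV_ir_i^2\,\I(X_i\in Q)\le C$, with $C$ free of $Q$. Since $r_1$ does not involve $V_1$, it follows that $n\E[\pi(X_1)r_1^2;X_1\in Q]\le C$. For any event $H$, the Cauchy--Schwarz inequality on each square now yields
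\[
\E[|Y_n|;H]\le C\sum_Q\Bigl(\E\bigl[L(X_1)^2/\pi(X_1);\,\{X_1\in Q\}\cap H\bigr]\Bigr)^{1/2}.
\]
By \eqref{cond} and dominated convergence, the right side is bounded and tends to zero as $\Pro(H)\to0$, uniformly in $n$.
\end{proof}

If $X$ is bounded and $\rho$ is continuously differentiable, then \eqref{cond} already follows from $\E[1/\pi]<\infty$. For unbounded $X$, it holds when $\rho$ is Lipschitz and $\E[(1+\|X\|)^{2+\varepsilon}/\pi(X)]<\infty$ for some $\varepsilon>0$. This follows from the Cauchy--Schwarz inequality, because $\sum_{z\in\mathbb Z^2}(1+\|z\|)^{-2-\varepsilon}$ is finite. The designs in Sections 5.1 and 5.2 of \citet{toduc} are of this kind. There $X$ is normal or a finite normal mixture, $\pi$ is logistic and $\rho$ is Lipschitz.

\subsection{The asymptotic covariance matrix}

The first term of \eqref{Xi} is the asymptotic covariance under complete verification. The second is the cost of imputation. For comparison with the original formulas, take $G=e_k$ in Proposition \ref{prop}. The asymptotic variance of $\sqrt n\,\hat\theta_k$ is
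\[
\theta_k(1-\theta_k)+\Bigl(1+\frac1K\Bigr)\E[\rho_k(1-\rho_k)(1-\pi)]
+\alpha\,\E\Bigl[\frac{\rho_k(1-\rho_k)(1-\pi)^2}{\pi}\Bigr].
\]
This has the form found by \citet{chenhan} for treatment effects. Equation (3.3) of \citet{toduc}, and the expressions that follow it, have 1 in place of $\alpha$.

In fact $\alpha>1$. The variable $\Lambda$ has mean $K$, and $\Lambda\le CR^d$ is arbitrarily small with positive probability, so $\Lambda$ is not constant. For $K=1$ in the Euclidean plane, $\Lambda$ is the area of the typical Poisson--Voronoi cell, and $\alpha\approx1.28$ \citep{gilbert}. The original formulas therefore understate the variances whenever the terms in $(1-\pi)^2/\pi$ are nonzero. They are corrected by multiplying those terms by $\alpha$.

\section{A counterexample}

Some condition beyond the original ones is needed for \eqref{claim}, even if verification is completely at random and $\rho$ has bounded derivatives of all orders.

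Use the Euclidean distance and any fixed $K$. Let $T$ be uniform on $[-2,-1]\cup[1,2]$. Let $A$ be independent of $T$, with density proportional to $(1+a^2)^{-s/2}$, where $s>1$. The value $s=2$ gives the Cauchy law. Take $\pi\equiv1/2$. Let $\rho_1$ be a smooth nonincreasing function of $t$ alone, equal to $1/2$ for $t\le-1$ and to $1/4$ for $t\ge1$. Put $\rho_2=\rho_3=(1-\rho_1)/2$ and $(c_1,c_2)=(0,3/2)$. All the assumptions of \citet{toduc} hold.

\begin{proposition}
In this model, \eqref{claim} holds if and only if $s>2$. Condition \eqref{cond} holds for exactly the same values of $s$.
\end{proposition}

\begin{proof}
The function $L$ is bounded above and bounded away from zero. So the series \eqref{cond} converges together with $\sum_{m\ge1}m^{-s/2}$, that is, for $s>2$. In that case Theorem \ref{thm:bias} applies.

Now let $s\le2$. We have $\TCF_1=2/3$, so $g_1=1/3$ for $t<0$ and $g_1=-2/3$ for $t>0$. Thus $g_1(X_1)\{\rho_1(X_j)-\rho_1(X_1)\}$ vanishes if $T_1T_j>0$, and is at most $-1/12$ if $T_1T_j<0$. By \eqref{bias},
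\[
-b_{n1}\ge\frac1{12K}\,\Pro(\text{subject 1 has a donor $j$ with }T_1T_j<0).
\]
Condition on $X_1$ and on $V_1=0$, with $n^{1/s}\le A_1\le2n^{1/s}$. On $[A_1-5,A_1+5]$, the density of $A$ lies between two positive constant multiples of $1/n$. Hence so do the conditional probabilities
\[
p_n=\Pro(V_2=1,\ T_1T_2<0,\ |A_2-A_1|\le1\mid X_1),\qquad p_n'=\Pro(|A_2-A_1|\le5\mid X_1).
\]
With conditional probability $(n-1)p_n(1-p_n')^{n-2}$, exactly one other subject $j$ has $|A_j-A_1|\le5$, and this subject is verified, with $T_1T_j<0$ and $|A_j-A_1|\le1$. For large $n$, this probability is bounded away from zero. Such a subject lies within distance $\sqrt{17}<5$ of $X_1$, so it is the nearest one and is a donor.

Since $\Pro(V_1=0,\ n^{1/s}\le A_1\le2n^{1/s})$ is of order $n^{1/s-1}$, there is $c>0$ such that
\[
-\sqrt n\,b_{n1}\ge c\,n^{1/s-1/2}\ge c
\]
for large $n$. By Theorem \ref{thm:clt}, \eqref{claim} fails.
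\end{proof}

For $1<s<2$, the same bound and \eqref{clt} show that $\sqrt n\,(\hTCF_1-\TCF_1)\to-\infty$ in probability. The step that fails in the original proof is the assertion $T_{jk}=W_{jk}+o_p(n^{-1/2})$, which discards a term of the form $B_n(G)/n$.

\section{Conclusions}

The large-sample theory of the KNN estimator of the ROC surface follows from two facts about the number of times a subject serves as a donor. Its square is uniformly integrable, and its limit law is mixed Poisson. Under the assumptions of \citet{toduc}, these facts give consistency and the normal limit \eqref{clt}, in any dimension and with no smoothness of $\pi$.

The bias can be dropped from that limit exactly when it is $o(n^{-1/2})$, which the original assumptions do not guarantee. For a scalar covariate, condition \eqref{cond} does guarantee it. This condition is sharp within the family of Section 4, but we do not claim that it is necessary in general.

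\begin{thebibliography}{99}

\bibitem[Abadie and Imbens(2006)]{ai}
Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 74, 235--267.

\bibitem[Biau and Devroye(2015)]{bd}
Biau, G. and Devroye, L. (2015). \emph{Lectures on the Nearest Neighbor Method}. Springer.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Chen and Han(2024)]{chenhan}
Chen, S. and Han, F. (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758, version of May 2026.

\bibitem[Cheng(1994)]{cheng}
Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data missing at random. \emph{Journal of the American Statistical Association}, 89, 81--87.

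\bibitem[Devroye et~al.(2018)]{dglw}
Devroye, L., Gy\"orfi, L., Lugosi, G. and Walk, H. (2018). A nearest neighbor estimate of the residual variance. \emph{Electronic Journal of Statistics}, 12, 1752--1778.

\bibitem[Gilbert(1962)]{gilbert}
Gilbert, E. N. (1962). Random subdivisions of space into crystals. \emph{Annals of Mathematical Statistics}, 33, 958--972.

\bibitem[Ning and Cheng(2012)]{ning}
Ning, J. and Cheng, P. E. (2012). A comparison study of nonparametric imputation methods. \emph{Statistics and Computing}, 22, 273--285.

\bibitem[Penrose and Yukich(2003)]{py}
Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. \emph{Annals of Applied Probability}, 13, 277--303.

\bibitem[Sharpnack(2019)]{sharpnack}
Sharpnack, J. (2019). On $L_2$-consistency of nearest neighbor matching. arXiv:1902.02408.

\bibitem[Shi et~al.(2024)]{shi}
Shi, Z., Bhattacharjee, C., Balasubramanian, K. and Polonik, W. (2024). Gaussian and bootstrap approximation for matching-based average treatment effect estimators. arXiv:2412.17181.

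\bibitem[Stone(1977)]{stone}
Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics}, 5, 595--620.

\bibitem[To~Duc et~al.(2016)]{toduc}
To Duc, K., Chiogna, M. and Adimari, G. (2016). Nonparametric estimation of ROC surfaces under verification bias. arXiv:1604.04656. Statements and numbering refer to this version. A later version appeared in \emph{REVSTAT}, 18 (2020), 697--720.

\bibitem[Viel(2026)]{viel}
Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.

\bibitem[Viel et~al.(2025)]{vty}
Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

\end{thebibliography}

\end{document}
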